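\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\V}{\mathbb V}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\newcommand{\D}{\mathcal D}
\newcommand{\hmu}{\hat\mu}
\newcommand{\ind}[1]{\mathbb I\{#1\}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Bernstein Inequality with the Variance of the Best Decision Tree\\ for Adaptive Monte-Carlo Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the integration of a bounded noisy function from $n$ sequentially chosen evaluations. Carpentier and Munos (2013) showed how to compete with the best partition of one fixed dyadic hierarchy, in terms of a proxy for the variance. We give an unbiased estimate whose actual error is, with probability $1-\delta$, at most
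\[
\sqrt{2V_n\log(3/\delta)/n}+125\log(3/\delta)/n .
\]
Here $V_n$ is the variance constant of the best stratification, with leading factor one, plus a complexity penalty that does not depend on $\delta$. The oracle may also choose the hierarchy: it can use any decision tree with one of $M$ allowed splits at each node. For a tree with $K$ leaves, the penalty is at most of order $((K\log(eM)+\log n)/n)^{1/3}$. It drops to $K\log(Mn)/n$ when the variances of the strata are bounded away from zero. We also bound the mean squared error, and prove lower bounds showing that the dependence of this bound on $M$ and on $\delta$ cannot be improved.
\end{abstract}

\section{Introduction}

This paper is about estimating the integral $\mu$ of a noisy function $F$ on a domain $\X$. A learner has a budget of $n$ evaluations. At time $t$ it picks a point $X_t$, using what it has seen so far, and receives a noisy value of $F$ at this point.

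Stratified sampling cuts $\X$ into strata and samples each of them separately. An oracle that knows the standard deviation of $F$ in each stratum shares the budget in proportion to measure times standard deviation \cite{neyman}. A learner has to estimate these standard deviations while it samples. For a partition fixed in advance, this problem is studied in \cite{EJ,CM11,CM12}. Bounds on the mean squared error are given in \cite{CMA}. For $K$ strata of comparable measure whose variances are bounded below, \cite{YZS} obtains an excess of order $K\log(n)/n^2$ for a proxy of this error.

Learning the partition too is harder, because a finer partition helps the oracle but leaves more to estimate. The closest work to ours is that of Carpentier and Munos \cite{CM13}. Their algorithm MC-ULCB competes with all partitions $\N$ of a given dyadic hierarchy. Its excess is of order $n^{-4/3}\sum_{v\in\N}w_v^{2/3}$ times $\log(n)\sqrt{\log(n/\delta)}$, where $w_v$ is the measure of stratum $v$. This result has three limits. It concerns the pseudo-risk, which is the variance that the estimate would have if the allocation had been fixed beforehand, and so it gives no tail bound for the error. The hierarchy is an input, so the user must already know along which variables to cut. Finally, the excess stays of order $n^{-4/3}$ even when all strata are noisy.

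Other methods choose the cuts from the data \cite{EFJM,PK,CWG,Lu}; see \cite{TM} for an asymptotic analysis in randomised trials. In particular, \cite{CWG} proves convergence rates for greedy decision trees on certain classes of noiseless functions. Online learning has been used to tune a sampling distribution on a fixed finite set \cite{BKL,DGH}, and to tune it jointly with a linear adjustment \cite{CGQH}. As far as we know, none of these works gives a finite-sample oracle inequality over decision trees, or a tail bound with the variance of the best partition.

\paragraph{Contributions:} We introduce an algorithm, MC-TEW, that removes the three limits above (Theorem~\ref{th:main}).
\begin{itemize}
\item Its actual error satisfies Bernstein's inequality with the penalised oracle variance. The confidence level does not multiply the penalty. It costs only the additive term of order $\log(1/\delta)/n$ that is already present for independent samples.
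\item It competes with all decision trees built from $M$ allowed splits per node, balanced or not. The price is a factor $(\log eM)^{1/3}$ in the penalty. A single hierarchy is the case $M=1$.
\item When tuned for the mean squared error, its excess is $O(K\log(Mn)/n^2)$ against every tree with $K$ leaves whose variances are bounded below. It needs to know neither the tree nor the lower bound.
\end{itemize}
We also prove two lower bounds that hold for all algorithms, biased or not. The factor $(\log M)^{1/3}$ is necessary (Theorem~\ref{th:lowM}), and so is the increase in mean squared error that MC-TEW accepts in exchange for its tail bound (Theorem~\ref{th:lowdelta}).

Section~\ref{s:prelim} sets up the problem and recalls the result of \cite{CM13}. Section~\ref{s:algo} presents the algorithm, the results and their limitations. All proofs are in the Supplementary Material.

\section{Preliminaries}\label{s:prelim}

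Throughout, $n\ge2$, logarithms are natural, and $C$ denotes a universal constant whose value may change between occurrences.

\subsection{The function}

Let $\nu$ be a known probability measure on $\X$. Sampling at $X_t$ returns $Y_t=F(X_t,\epsilon_t)$, whose law given $X_t$ and the past depends only on $X_t$. Write $g(x)$ and $s(x)$ for the mean and standard deviation of a sample at $x$. The target is $\mu=\int g\,d\nu$.

\begin{assumption}\label{ass:bounded}
$F$ takes its values in $[0,1]$.
\end{assumption}

We assume no smoothness. Corollary~\ref{cor:subg} treats the unbounded noise allowed in \cite{CM13}, through the following part of their assumption.

\begin{assumption}\label{ass:subg}
We have $|g|\le f_{\max}$ and $s\le f_{\max}$. For some $\bar b>0$ and every $x$, the normalised noise $\upsilon=(F(x,\epsilon)-g(x))/s(x)$, taken to be $0$ if $s(x)=0$, satisfies
\[
\E\exp(\lambda\upsilon^2-\lambda)\le\exp\Big(\frac{\lambda^2}{2(1-\lambda\bar b)}\Big)\qquad\text{for }0<\lambda<1/\bar b .
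\]
\end{assumption}

\subsection{Notations for a family of hierarchical partitionings}

A \emph{splitting system} is a finite family of measurable sets of positive measure, called \emph{cells}, one of which is $\X$. Each cell $v$ comes with a list, possibly empty, of at most $M$ \emph{splits}, where $M\ge1$. A split of $v$ is a pair $\{v',v''\}$ of cells that partition $v$. A dyadic hierarchy of finite depth is a splitting system with $M=1$. The dyadic boxes of $[0,1]^d$ of volume at least $1/n$, halved along any coordinate, form one with $M=d$.

A \emph{tree} $T$ is obtained by starting from $\X$ and, recursively, either stopping or applying an allowed split. We identify $T$ with its set of nodes. Its leaves form a partition $\N_T$ with $K_T$ strata.

Let $w_v=\nu(v)$. Let $\mu_v$ and $\sigma_v^2$ be the mean and variance of a sample taken at a point drawn from $\nu(\cdot\mid v)$. We measure the complexity of a tree by
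\[
W_T=\sum_{v\in T}w_v^{2/3},\qquad \tilde K_T=\min(K_T,W_T^3),\qquad \Gamma_T=\tilde K_T\log(eM)+\log n .
\]
If every split of $T$ halves the measure, then
\begin{equation}\label{eq:dyadic}
W_T=\sum_{v\in\N_T}w_v\sum_{v'\in T,\ v'\supseteq v}w_{v'}^{-1/3}\le\frac1{1-2^{-1/3}}\sum_{v\in\N_T}w_v^{2/3}\le5\sum_{v\in\N_T}w_v^{2/3}.
\end{equation}
In this case $W_T$ is, up to a constant, the complexity used in \cite{CM13}.

\subsection{Performance of an algorithm and oracle strategies}

A stratified estimate with $n_v$ independent samples in each stratum $v$ of a partition $\N$ has variance $\sum_{v\in\N}w_v^2\sigma_v^2/n_v$. Its infimum over real allocations of total $n$ is $\Sigma_\N^2/n$, where
\[
\Sigma_\N=\sum_{v\in\N}w_v\sigma_v .
\]
For a tree we write $\Sigma_T=\Sigma_{\N_T}$ and $\sigma_T=\min_{v\in\N_T}\sigma_v$.

When $\N$ and the $n_v$ depend on the data, the sum $\sum_v w_v^2\sigma_v^2/n_v$ is the \emph{pseudo-risk}. It is then only a proxy for the error. All our results concern the error $\hmu_n-\mu$ itself.

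\subsection{Main result for algorithm MC-ULCB and point of comparison}

\begin{theorem}[Theorem 2 of \cite{CM13}]\label{th:CM}
Fix a hierarchy in which every split halves the measure. Under the noise assumption of \cite{CM13}, with probability $1-\delta$ the pseudo-risk of MC-ULCB is at most
\[
\min_{\N}\Big[\frac{\Sigma_\N^2}{n}+C'_{\max}\Sigma_\N\sum_{v\in\N}\frac{w_v^{2/3}}{n^{4/3}}+\Big(C'_{\max}\sum_{v\in\N}\frac{w_v^{2/3}}{n^{4/3}}\Big)^2\Big].
\]
The minimum is over the partitions of the hierarchy. For fixed $F$, the bound given for $C'_{\max}$ is of order $\log(n)\sqrt{\log(n/\delta)}$.
\end{theorem}

As in \cite{CM13}, we make comparisons in the regime where $\Sigma_\N$ is bounded away from zero and the last term is negligible. Our proofs do not use this theorem.

\section{Algorithm MC-TEW}\label{s:algo}

The algorithm never selects a partition. At time $t$ it builds a density $q_t$ and a control variate $c_t$ by averaging over trees. It draws $X_t$ from $q_t\,d\nu$, and at the end it returns
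\begin{equation}\label{eq:est}
\hmu_n=\frac1n\sum_{t=1}^n\Big(\int c_t\,d\nu+Z_t\Big),\qquad Z_t=\frac{Y_t-c_t(X_t)}{q_t(X_t)} .
\end{equation}
This combination of importance sampling and control variates is classical \cite{OZ}. It can reproduce the oracle: if $c_t=\mu_v$ and $q_t=\sigma_v/\Sigma_T$ on each leaf $v$ of $T$, the variance of \eqref{eq:est} is $\Sigma_T^2/n$.

\subsection{Additional definitions for algorithm MC-TEW}

A \emph{level} is a number $a=2^j$, $j\in\mathbb Z$, with $1/(48n)\le a\le\max_v1/w_v$. Let $a_0$ be the lowest level. A \emph{state} is a pair $(v,a)$ of a cell and a level. It stands for the proposal to sample all of $v$ with density at least $a$. Each state stores a running mean $m(v,a)$, initially $1/2$, and a sum of squared residuals $A(v,a)$, initially $0$. Set
\[
\beta_a=\frac{30}{a^2},\qquad \pi_{v,a}=\frac13\quad(v\neq\X),\qquad \pi_{\X,a}=\frac{\min(1,a^3)}3 .
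\]

Given $\gamma\ge0$, which acts as the price of the sampling budget, we define a value $\Phi(v,a)$ for every state. The following \emph{moves} are available at $(v,a)$.
\begin{center}
\begin{tabular}{lll}
\hline
move & weight & cost\\
\hline
stop, with a height $h\in[a,6a]$ & $\pi_{v,a}\,dh/(5a)$ & $A(v,a)/h+\gamma w_vh$\\
apply an allowed split $\{v',v''\}$ & $\pi_{v,a}/M$ & $\Phi(v',a)+\Phi(v'',a)$\\
raise the level, if $2a$ is a level & $1-2\pi_{v,a}$ & $\Phi(v,2a)$\\
\hline
\end{tabular}
\end{center}
Their total weight is at most one. The value is the soft minimum of the costs at temperature $\beta_a$:
\begin{equation}\label{eq:Phi}
\Phi(v,a)=-\beta_a\log\sum_{\text{moves}}\text{weight}\times e^{-\text{cost}/\beta_a},
\end{equation}
where the sum over heights is an integral. The recursion terminates because splits decrease the measure and raises increase the level. The terms of the sum, once normalised, define the \emph{probabilities of the moves}. We write $\Phi_t(\gamma)$ for the value of $(\X,a_0)$ computed from the statistics stored after $t$ samples.

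The \emph{walk of a point} $x$ starts at $(\X,a_0)$ and makes random moves with these probabilities. After a split it continues in the child that contains $x$. It ends when it stops, and we denote its final cell, level and height by $(\mathsf v,\mathsf a,\mathsf h)$.

Summing over trees by such a recursion comes from context-tree weighting \cite{WST,HS}, and from \cite{WM} when several splits are allowed. Temperatures that depend on the scale appear in \cite{BDHN}, and nested soft minima in \cite{MMRZ}. The feature specific to our problem is that the temperature of a state is tied to the sampling density that it proposes.

\subsection{Sampling scheme}

At time $t$, let $\gamma_t$ be the smallest maximiser of $\Phi_{t-1}(\gamma)-\gamma$ over $\gamma\ge0$. Let $\mathbf E_x$ denote expectation over the walk of $x$, for this price and the current statistics. Define
\begin{equation}\label{eq:hc}
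h_t(x)=\mathbf E_x[\mathsf h],\qquad
c_t(x)=\frac{\mathbf E_x\big[\ind{\mathsf a\le3h_t(x)}\,m(\mathsf v,\mathsf a)/\mathsf h\big]}{\mathbf E_x\big[\ind{\mathsf a\le3h_t(x)}/\mathsf h\big]}\in[0,1].
\end{equation}
The denominator is positive because $\mathsf a\le\mathsf h\le h_t(x)$ with positive probability.

The algorithm has one parameter $L$, with $L=0$ or $L\ge1$. Let $S_t=\sum_{j\le t}Z_j^2$. The sampling density is
\begin{equation}\label{eq:q}
q_t=(1-2b_t)\frac{h_t}{\int h_t\,d\nu}+2b_t,\qquad
b_t=\Big(16+\frac{S_{t-1}}{16L}\Big)^{-1/2},
\end{equation}
with $b_t=0$ if $L=0$. The uniform component is a defensive mixture \cite{Hes}, whose weight is tuned from the observed losses in the manner of \cite{ACG}.

A state $(v,a)$ is \emph{awake} at time $t$ if $X_t\in v$ and $a\le3h_t(X_t)$. Only awake states are updated. We first set
\begin{equation}\label{eq:update}
A(v,a)\leftarrow A(v,a)+\frac{(Y_t-m(v,a))^2}{q_t(X_t)} .
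\end{equation}
We then replace $m(v,a)$ by the mean of the $Y_j$, with weights $1/q_j(X_j)$, over the times $j\le t$ at which $(v,a)$ was awake. Thus a state ignores samples drawn at a density far below its own proposal, and its importance weights stay of order $1/a$ at most.

The main property of this scheme is a form of mixability \cite{Vovk} that holds across all temperatures at once.

\begin{lemma}\label{lem:step}
The maximiser $\gamma_t$ exists, and $\int h_t\,d\nu\le1$. Moreover, for all values of $X_t\in\X$ and $Y_t\in[0,1]$,
\[
\ell_t:=\frac{(Y_t-c_t(X_t))^2}{h_t(X_t)\,q_t(X_t)}\le\Phi_t(\gamma_t)-\Phi_{t-1}(\gamma_t).
\]
\end{lemma}

The proof is in Appendix~\ref{app:step}.

\subsection{Algorithm Monte-Carlo Tree Exponential Weights}

The complete procedure is as follows.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Input:} a splitting system, the budget $n$, and $L\in\{0\}\cup[1,\infty)$.

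\textbf{For} $t=1,\dots,n$:
\begin{enumerate}
\item Compute the price $\gamma_t$, then $h_t$, $c_t$ and $q_t$ from \eqref{eq:hc} and \eqref{eq:q}.
\item Draw $X_t$ from $q_t\,d\nu$ and observe $Y_t$.
\item Update $A$ and then $m$ in every awake state.
\end{enumerate}
\textbf{Output:} the estimate $\hmu_n$ of \eqref{eq:est}.
\end{minipage}}
\end{center}

\subsection{Main result}

\begin{theorem}\label{th:main}
There is a universal constant $C$ such that the following holds for every splitting system and every $F$ satisfying Assumption~\ref{ass:bounded}. Let
\begin{equation}\label{eq:V}
V_n=\min_T\ \min\bigg\{\Big(\Sigma_T^{2/3}+C\Big(\frac{\Gamma_T}n\Big)^{1/3}\Big)^3,\ \ \Sigma_T^2\Big(1+C\,\frac{K_T\log(Mn)}{n\,\sigma_T^2}\Big)\bigg\},
\end{equation}
where $T$ ranges over all trees, and the second entry is $+\infty$ if $\sigma_T=0$. Let
\[
e_n=\sqrt{\frac{V_n}n}+\frac{88\sqrt L}n .
\]
The estimate of MC-TEW satisfies:
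\begin{enumerate}
\item[(i)] $\E\hmu_n=\mu$ and $\E(\hmu_n-\mu)^2\le e_n^2$;
\item[(ii)] if $L\ge1$, then $\P\big(|\hmu_n-\mu|>\sqrt{2u}\,e_n\big)\le2e^{-u}+e^{-L}$ for all $0<u\le L$.
\end{enumerate}
In particular, with $L=0$ the mean squared error is at most $V_n/n$. With $L=\log(3/\delta)$, $\delta\in(0,1)$, we have with probability at least $1-\delta$
\begin{equation}\label{eq:bern}
|\hmu_n-\mu|\le\sqrt{\frac{2V_n\log(3/\delta)}n}+\frac{125\log(3/\delta)}n .
\end{equation}
\end{theorem}

The proof is in Appendices~\ref{app:prelim} and~\ref{app:main}. Expanding the first entry of \eqref{eq:V} gives, for every tree,
\begin{equation}\label{eq:expand}
\frac{V_n}n\le\frac{\Sigma_T^2}n+C\,\frac{\Sigma_T^{4/3}\,\Gamma_T^{1/3}}{n^{4/3}}+C\,\frac{\Gamma_T}{n^2}.
\end{equation}
The next statement, proved in Appendix~\ref{app:cor}, covers the exact setting of Theorem~\ref{th:CM}.

\begin{corollary}\label{cor:subg}
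Consider an infinite hierarchy in which every split halves the measure, and let Assumption~\ref{ass:subg} hold. Put $B=2f_{\max}\big(1+\sqrt{8(1+\bar b)\log n}\big)$. Clip the samples to $[-B/2,B/2]$, rescale them to $[0,1]$, run MC-TEW on the hierarchy cut at depth $\lceil\frac32\log_2n\rceil$, and scale the output back. The resulting estimate has bias at most $B/n^2$. The bounds in (i) and (ii) hold for $\hmu_n-\E\hmu_n$, with
\[
e_n=\frac1{\sqrt n}\,\inf_\N\bigg(\Sigma_\N^{2/3}+\frac{CB^{2/3}}{n^{1/3}}\Big(\sum_{v\in\N}w_v^{2/3}+(\log n)^{1/3}\Big)\bigg)^{3/2}+\frac{88B\sqrt L}n,
\]
where $\N$ ranges over all finite partitions of the infinite hierarchy.
\end{corollary}

\subsection{Lower bounds}

Here $\X=[0,1)$ with the Lebesgue measure. An algorithm is any randomised sequential rule that chooses $n$ points and then outputs an estimate. It may be biased. Both theorems are proved in Appendix~\ref{app:lower}.

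Take any dyadic tree whose leaves are $[0,1/2)$ and $K$ further intervals, of lengths $w_1,\dots,w_K$. Cut each of these $K$ intervals into $d$ equal \emph{atoms}. Consider the splitting system made of the splits of this tree and of all splits of each of the $K$ intervals into two unions of atoms. We may take $M=2^d$.

\begin{theorem}\label{th:lowM}
Let $P=(d/n)^{1/3}\sum_kw_k^{2/3}$ and $0<\tau\le1$. Assume that $P\le\tau^{2/3}/3$ and that $nw_k\ge3d$ for all $k$. For every algorithm, there are a function $F$ satisfying Assumption~\ref{ass:bounded} and a tree $T$ of this system with $\Sigma_T\le\tau$ such that
\[
\E(\hmu_n-\mu)^2\ge\frac{\Sigma_T^2}n+\frac{\tau^{4/3}P}{128\,n}-\frac{\tau^2}{12n^2}.
\]
\end{theorem}

\begin{theorem}\label{th:lowdelta}
Let $0<r\le1/10$ and $0<\delta<1/4$. Suppose that an algorithm satisfies $\P(|\hmu_n-\mu|>r)\le\delta$ for every $F$ satisfying Assumption~\ref{ass:bounded}. Let $T$ be the tree with a single split at $1/2$. Then for some such $F$,
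\[
\E(\hmu_n-\mu)^2\ge\frac{\Sigma_T^2}n+\frac{\log(1/(4\delta))}{240\,r\,n^2}-\frac1{12n^2}.
\]
\end{theorem}

\subsection{Discussion}

\textbf{Comparison with MC-ULCB:} For one dyadic hierarchy and bounded $F$, inequalities \eqref{eq:dyadic} and \eqref{eq:expand} replace the factor $\log(n)\sqrt{\log(n/\delta)}\sum_\N w_v^{2/3}$ of Theorem~\ref{th:CM} by $\sum_\N w_v^{2/3}+(\log n)^{1/3}$. Unbounded noise costs a further factor of order $(\log n)^{1/3}$. In both cases the conclusion is about the actual error, and $\delta$ has left the penalty.

\medskip\noindent
\textbf{The price of choosing the splits:} By \eqref{eq:dyadic}, every tree of the system in Theorem~\ref{th:lowM} has $\Gamma_T\le CnP^3+\log n$. So \eqref{eq:expand} matches that theorem up to a constant whenever $nP^3\ge\log n$ and $n$ is large. The match is simultaneous in $M$, in the shape of the tree and in the scale $\tau$. Remark~\ref{rem:nolog} gives a variant of the algorithm that matches it for $\tau=1$ without the condition $nP^3\geq\log n$.

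\medskip\noindent
\textbf{The price of confidence:} The term $88\sqrt L/n$ in $e_n$ adds a term of order $\sqrt L\,n^{-3/2}$ to the mean squared error. Theorem~\ref{th:lowdelta}, with $r$ of order $\sqrt{L/n}$, shows that this is unavoidable, even for an algorithm that only matches Hoeffding's bound up to a constant. For very small $\delta$ this term dominates the penalty, so the confidence level has to be an input. A similar dependence on $\delta$ is known for heavy-tailed mean estimation \cite{DLLO}.

\medskip\noindent
\textbf{Smooth noisy functions:} Let $\X=[0,1]^d$ with the Lebesgue measure, and use the system of dyadic boxes. Suppose that $g$ and $s$ are $\alpha$-H\"older with $\alpha\le1$, that they depend on only $d_0$ unknown coordinates, and that $s$ is bounded away from zero. A regular grid with $K$ cells in these coordinates has $\Sigma_T\le\int s\,d\nu+O(K^{-2\alpha/d_0})$. Optimising $K$ in the second entry of \eqref{eq:V} gives
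\[
V_n\le\Big(\int s\,d\nu\Big)^2+O\Big(\big(\log(dn)/n\big)^{2\alpha/(2\alpha+d_0)}\Big).
\]
The same computation with Theorem~\ref{th:CM} gives the exponent $2\alpha/(6\alpha+d_0)$, even if the relevant coordinates are known.

\medskip\noindent
\textbf{Limitations:} MC-TEW is an importance sampler that competes with stratified estimates; it is not one itself. One evaluation of \eqref{eq:Phi} visits every state and split, and each round needs a one-dimensional concave maximisation, which we assume to be exact. This is expensive when there are many cells. The constants are large. The bound \eqref{eq:bern} involves the unknown $V_n$, so it is not a computable confidence interval. Our lower bounds concern the mean squared error, and we do not know whether the terms $\log n$ in \eqref{eq:V} can all be removed for a single algorithm.

\section*{Conclusion}

One sequential estimate can learn the splits, the depth and the allocation of a stratification while satisfying Bernstein's inequality with the penalised variance of the best decision tree. In its mean squared error, the cost of learning and the cost of confidence add up instead of multiplying, and each is necessary. It remains open whether this guarantee can be reached in time polynomial in $n$ and $M$ for natural families of splits.

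\begin{thebibliography}{99}\small
\bibitem{ACG} P.~Auer, N.~Cesa-Bianchi and C.~Gentile. Adaptive and self-confident on-line learning algorithms. \emph{J. Comput. Syst. Sci.}, 64, 2002.
\bibitem{BKL} Z.~Borsos, A.~Krause and K.~Y.~Levy. Online variance reduction for stochastic optimization. \emph{COLT}, 2018.
\bibitem{BDHN} S.~Bubeck, N.~Devanur, Z.~Huang and R.~Niazadeh. Online auctions and multi-scale online learning. \emph{EC}, 2017.
\bibitem{CM11} A.~Carpentier and R.~Munos. Finite-time analysis of stratified sampling for Monte Carlo. \emph{NIPS}, 2011.
\bibitem{CM12} A.~Carpentier and R.~Munos. Minimax number of strata for online stratified sampling given noisy samples. \emph{ALT}, 2012. arXiv:1205.4095.
\bibitem{CM13} A.~Carpentier and R.~Munos. Toward optimal stratification for stratified Monte-Carlo integration. \emph{ICML}, 2013. arXiv:1303.2892.
\bibitem{CMA} A.~Carpentier, R.~Munos and A.~Antos. Adaptive strategy for stratified Monte Carlo sampling. \emph{JMLR}, 16:2231--2271, 2015.
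\bibitem{CGQH} F.~Chen, S.~Ge, J.~Qian and C.~Harshaw. Sigmoid-FTRL: design-based adaptive Neyman allocation for AIPW estimators. arXiv:2511.19905, 2025.
\bibitem{CWG} N.~Chopin, H.~Wang and M.~Gerber. Adaptive stratified Monte Carlo using decision trees. arXiv:2501.04842, 2025.
\bibitem{DGH} J.~Dai, P.~Gradu and C.~Harshaw. Clip-OGD: an experimental design for adaptive Neyman allocation in sequential experiments. \emph{NeurIPS}, 2023.
\bibitem{DLLO} L.~Devroye, M.~Lerasle, G.~Lugosi and R.~I.~Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 44, 2016.
\bibitem{EFJM} P.~\'Etor\'e, G.~Fort, B.~Jourdain and E.~Moulines. On adaptive stratification. \emph{Ann. Oper. Res.}, 189, 2011.
\bibitem{EJ} P.~\'Etor\'e and B.~Jourdain. Adaptive optimal allocation in stratified sampling methods. \emph{Methodol. Comput. Appl. Probab.}, 12, 2010.
\bibitem{FGL} X.~Fan, I.~Grama and Q.~Liu. Exponential inequalities for martingales with applications. \emph{Electron. J. Probab.}, 20, 2015.
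\bibitem{HS} D.~Helmbold and R.~Schapire. Predicting nearly as well as the best pruning of a decision tree. \emph{Machine Learning}, 27, 1997.
\bibitem{Hes} T.~Hesterberg. Weighted average importance sampling and defensive mixture distributions. \emph{Technometrics}, 37, 1995.
\bibitem{LS} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{Lu} X.~Lu, T.~Rainforth, Y.~Zhou, J.-W.~van de Meent and Y.~W.~Teh. On exploration, exploitation and learning in adaptive importance sampling. arXiv:1810.13296, 2018.
\bibitem{MMRZ} M.~Martin, P.~Mertikopoulos, T.~Rahier and H.~Zenati. Nested bandits. \emph{ICML}, 2022.
\bibitem{neyman} J.~Neyman. On the two different aspects of the representative method. \emph{J. Roy. Statist. Soc.}, 97, 1934.
\bibitem{OZ} A.~Owen and Y.~Zhou. Safe and effective importance sampling. \emph{J. Amer. Statist. Assoc.}, 95, 2000.
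\bibitem{PK} P.~Pettersson and S.~Krumscheid. Adaptive stratified sampling for non-smooth problems. arXiv:2107.01355, 2021.
\bibitem{TM} M.~Tabord-Meehan. Stratification trees for adaptive randomization in randomized controlled trials. arXiv:1806.05127, 2018.
\bibitem{Vovk} V.~Vovk. A game of prediction with expert advice. \emph{J. Comput. Syst. Sci.}, 56, 1998.
\bibitem{WST} F.~Willems, Y.~Shtarkov and T.~Tjalkens. The context-tree weighting method: basic properties. \emph{IEEE Trans. Inform. Theory}, 41, 1995.
\bibitem{WM} W.~H.~Wong and L.~Ma. Optional P\'olya tree and Bayesian inference. \emph{Ann. Statist.}, 38, 2010.
\bibitem{YZS} T.~Yu, X.~Zhai and S.~Sra. Near optimal stratified sampling. arXiv:1906.11289, 2019.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large Supplementary Material}\end{center}

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

\textbf{Step 1. The price.} A soft minimum is a smooth, concave and nondecreasing function of the costs. By induction, each $\Phi(v,a)$ is smooth and concave in $\gamma$. Its derivative is the average of the derivatives of the costs under the probabilities of the moves. A stop contributes $w_vh$, and a split contributes the sum of the derivatives at the two children. A second induction therefore gives
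\[
\partial_\gamma\Phi(v,a)=\int_v\big(\text{mean final height of the walk of $x$ started at }(v,a)\big)\,d\nu(x).
\]
Keeping only the stops at $(\X,a_0)$ in \eqref{eq:Phi} gives $\Phi_{t-1}(\gamma)\le\text{const}+6a_0\gamma$, and $6a_0<1$. So $\Phi_{t-1}(\gamma)-\gamma$ attains its maximum on $[0,\infty)$, and $\int h_t\,d\nu=\Phi_{t-1}'(\gamma_t)\le1$. Since $b_t\le1/4$, we get
\begin{equation}\label{eq:qh}
q_t\ge(1-2b_t)h_t+2b_t\ge h_t/2 .
\end{equation}

\medskip\noindent
\textbf{Step 2. Reduction to the end of the walk.} Write $\bar h,c,q$ for the values of $h_t,c_t,q_t$ at $X_t$, and $\mathbf E=\mathbf E_{X_t}$. Let $\Delta(v,a)$ be the change in $\Phi(v,a)$ caused by the update at time $t$, with the price held at $\gamma_t$. The claim is that $\Delta(\X,a_0)\ge\ell_t$.

If $(v,a)$ is not awake, then no state reachable from it is awake, so $\Delta(v,a)=0$. Now let $X_t\in v$, and let $\Delta'$ be the change in the cost of a move from $(v,a)$. For a raise or a split, $\Delta'$ is the value of $\Delta$ at the next state of the walk of $X_t$. For a stop with height $h$,
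\[
\Delta'=\ind{a\le3\bar h}\,\frac{(Y_t-m(v,a))^2}{hq},
\]
where $m$ is taken before the update. Put $\eta_a=\min(a,3\bar h)^2/30$. Averaging over the move made at $(v,a)$, we have
\begin{equation}\label{eq:rec}
e^{-\eta_a\Delta(v,a)}=\text{average of }e^{-\eta_a\Delta'} .
\end{equation}
Indeed, if $a\le3\bar h$ then $\eta_a=1/\beta_a$ and this follows from \eqref{eq:Phi}. If $a>3\bar h$, both sides equal one.

Let $\varphi_\eta(y)=(e^{\eta y}-1)/\eta$. By \eqref{eq:rec}, $\varphi_{\eta_a}(\ell_t-\Delta(v,a))$ is the average of $\varphi_{\eta_a}(\ell_t-\Delta')$. For every real $y$, the map $\eta\mapsto\varphi_\eta(y)$ is nondecreasing, because its derivative is $\int_0^yze^{\eta z}dz\ge0$. Also, $\eta_a$ never decreases along the walk. Iterating until the walk stops gives
\begin{equation}\label{eq:end}
\varphi_{\eta_{a_0}}\big(\ell_t-\Delta(\X,a_0)\big)\le\mathbf E\,\varphi_{\eta_{\mathsf a}}(G),\qquad
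G=\ell_t-\ind{\mathsf a\le3\bar h}\,\frac{(Y_t-m(\mathsf v,\mathsf a))^2}{\mathsf hq}.
\end{equation}
It remains to show that $\mathbf E\,\varphi_{\eta_{\mathsf a}}(G)\le0$.

\medskip\noindent
\textbf{Step 3. A pointwise inequality.} Put
\[
\rho=Y_t-c,\qquad d=m(\mathsf v,\mathsf a)-c,\qquad r=\mathsf h/\bar h,\qquad
H=\bar hqG=\rho^2-\ind{\mathsf a\le3\bar h}\frac{(\rho-d)^2}r .
\]
By \eqref{eq:qh}, $\eta_{\mathsf a}G\le\eta_{\mathsf a}\ell_t\le9\bar h/(30q)\le1$. Since $e^y\le1+y+y^2$ for all $y\le1$, we have $\varphi_{\eta_{\mathsf a}}(G)\le G+\eta_{\mathsf a}G^2$. Using $\mathsf a\le\mathsf h$ and $q\ge\bar h/2$, we obtain
\begin{equation}\label{eq:H}
\bar hq\,\varphi_{\eta_{\mathsf a}}(G)\le H+\frac{\min(r,3)^2}{15}H^2 .
\end{equation}

Suppose first that $\mathsf a\le3\bar h$, and let $J=\rho^2(r-1)^2+d^2$. Direct expansion gives
\[
H=\rho^2(r-1)+\frac{2\rho d}r-\frac Jr,\qquad rH=\rho\cdot\rho(r-1)+(2\rho-d)\cdot d .
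\]
We have $|\rho|\le1$ and $|2\rho-d|\le|\rho|+|\rho-d|\le2$. So $(rH)^2\le5J$ by the Cauchy--Schwarz inequality. Since $\min(r,3)^2\le3r$, the last term of \eqref{eq:H} is at most $J/r$.

Suppose now that $\mathsf a>3\bar h$. Then $r>3$ and $H=\rho^2\le1$. The right side of \eqref{eq:H} is at most $2\rho^2\le\rho^2(r-1)$.

In both cases,
\[
\bar hq\,\varphi_{\eta_{\mathsf a}}(G)\le\rho^2(r-1)+2\rho\,\ind{\mathsf a\le3\bar h}\,\frac dr .
\]
The two terms on the right have mean zero under $\mathbf E$, by the two definitions in \eqref{eq:hc}. Together with \eqref{eq:end}, this proves the lemma.\qed

\section{Preliminary results}\label{app:prelim}

Everything in this section is deterministic. It holds for any sequence of points $X_t$ and values $Y_t\in[0,1]$.

\subsection{Running means}

\begin{lemma}\label{lem:mean}
Consider finitely many values $y_j\in[0,1]$ with weights $0<\omega_j\le\omega$. Let $m_1=1/2$, and let $m_j$ be the weighted mean of $y_1,\dots,y_{j-1}$ for $j\ge2$. Put $A=\sum_j\omega_j(y_j-m_j)^2$. For every $m\in\mathbb R$ and $0<\eta\le1$,
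\[
(1-\eta)A\le\sum_j\omega_j(y_j-m)^2+\omega\log(e/\eta).
\]
\end{lemma}

\begin{proof}
Let $\Omega_j=\omega_1+\dots+\omega_j$. Adding $y_j$ increases the minimal weighted sum of squares by $\omega_j(1-\omega_j/\Omega_j)(y_j-m_j)^2$. Hence
\[
A-\min_m\sum_j\omega_j(y_j-m)^2=\sum_j\frac{\omega_j^2}{\Omega_j}(y_j-m_j)^2 .
\]
The terms with $\Omega_j\ge\omega/\eta$ sum to at most $\eta A$. Each other term is at most $\int_{\Omega_{j-1}}^{\Omega_j}\min(1,\omega/z)\,dz$. These terms therefore sum to at most $\int_0^{\omega/\eta}\min(1,\omega/z)\,dz=\omega\log(e/\eta)$.
\end{proof}

\subsection{Comparison with a fixed design}

A \emph{design} is a tree $T$ with numbers $(p_v,\kappa_v)_{v\in\N_T}$ such that
\[
p_v\ge\frac1{24n},\qquad0<\kappa_v\le p_v,\qquad\sum_{v\in\N_T}w_v(p_v+2\kappa_v)\le1 .
\]
One should think of $p_v$ as a target density and of $\kappa_v$ as a tolerance. For an internal node $v$, let $p_v$ be the minimum of $p$ over the leaves below $v$. Then $p_v\le1/w_v$ for every node, and in particular $p_\X\le1$. Let $a_v$ be the power of two in $(p_v/2,p_v]$. It is a level, and it does not decrease from a node to its children. Define
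\[
Q=\sum_{v\in\N_T}\frac{w_v\sigma_v^2}{p_v},\qquad
R=\frac{\log(e/p_\X)}{p_\X^2}+\sum_{v\in T\setminus\N_T}\frac{\log(eM)}{p_v^2}+\sum_{v\in\N_T}\frac{\log(ep_v/\kappa_v)}{p_v^2}.
\]
We will use the following fact several times:
\begin{equation}\label{eq:mono}
p\mapsto\frac{\log(ep/\kappa)}{p^2}\text{ decreases on }[\kappa,\infty),\qquad p\mapsto\frac{\log(e/p)}{p^2}\text{ decreases on }(0,1].
\end{equation}
The loss of the design at time $t$ is
\[
\ell_t^*=\ind{a_v\le3h_t(X_t)}\,\frac{(Y_t-\mu_v)^2}{p_v\,q_t(X_t)},\qquad\text{where $v$ is the leaf containing }X_t .
\]
By \eqref{eq:qh},
\begin{equation}\label{eq:awake}
q_t(X_t)\ge a_v/6\ge p_v/12\qquad\text{whenever $(v,a_v)$ is awake.}
\end{equation}

\begin{proposition}\label{prop:path}
There is a universal constant $C_0$ such that, for every design,
\[
\sum_{t=1}^n\ell_t\le\sum_{t=1}^n\ell_t^*+C_0R .
\]
\end{proposition}

\begin{proof}
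\textbf{Step 1. The potential.} Let $\Psi_t=\max_{\gamma\ge0}(\Phi_t(\gamma)-\gamma)$. The weights at each state sum to at most one, so $\Psi_0\ge\Phi_0(0)\ge0$ by induction over the states. Lemma~\ref{lem:step} gives $\Psi_t\ge\Phi_t(\gamma_t)-\gamma_t\ge\Psi_{t-1}+\ell_t$. Hence $\sum_t\ell_t\le\Psi_n$.

\medskip\noindent
\textbf{Step 2. Following the design.} Fix $\gamma\ge0$. Suppose that a set of moves at $(v,a)$ has total weight $\pi$ and costs at most $z$. Then \eqref{eq:Phi} gives $\Phi(v,a)\le z+\beta_a\log(1/\pi)$. Call the last term the overhead.

We apply this bound along the design, starting from $(\X,a_0)$. Each node $v$ raises its level up to $a_v$. It then splits as in $T$ if it is internal. If it is a leaf, it stops with a height in $[p_v+\kappa_v,p_v+2\kappa_v]\subseteq[a_v,6a_v]$. Since $\beta_{a_v}\le120/p_v^2$, the overheads are bounded as follows.
\begin{itemize}
\item The root raises from levels $a\le1/2$, for which $-\log(1-2a^3/3)\le a^3$. These raises cost at most $\sum_{a\le1/2}30a\le30$.
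\item At an internal node $v$, the split costs at most $120\log(3M)/p_v^2$. The raises of its two children cost at most $2\log(3)\sum_{a\ge a_v}\beta_a\le320\log(3)/p_v^2$.
\item At a leaf $v$, the stop costs at most $120\log(15p_v/\kappa_v)/p_v^2$.
\item The factor $a_\X^3$ in $\pi_{\X,a_\X}$ adds at most $360\log(2/p_\X)/p_\X^2$ to the split or stop of the root.
\end{itemize}
The total is at most $CR$. With the final values of $A$, we obtain
\[
\Phi_n(\gamma)\le\sum_{v\in\N_T}\frac{A(v,a_v)}{p_v+\kappa_v}+\gamma\sum_{v\in\N_T}w_v(p_v+2\kappa_v)+CR .
\]
The coefficient of $\gamma$ is at most one. Therefore $\Psi_n\le\sum_{v\in\N_T}A(v,a_v)/(p_v+\kappa_v)+CR$.

\medskip\noindent
\textbf{Step 3. The means.} For a leaf $v$, apply Lemma~\ref{lem:mean} to the times at which $(v,a_v)$ is awake. By \eqref{eq:awake} we may take $\omega=12/p_v$. Take $m=\mu_v$ and $\eta=\kappa_v/(p_v+\kappa_v)$, and divide by $p_v$. This gives
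\[
\frac{A(v,a_v)}{p_v+\kappa_v}\le\sum_{t:\,X_t\in v}\ell_t^*+\frac{12\log(2ep_v/\kappa_v)}{p_v^2}.
\]
Summing over the leaves completes the proof.
\end{proof}

\subsection{The cost of the uniform component}

The tail bound needs a slightly inflated version of $Z_t^2$, namely
\[
\zeta_t=\frac{Z_t^2}{1-b_t/q_t(X_t)} .
\]

\begin{lemma}\label{lem:unif}
We have $S_n\le2\sum_t\ell_t$ and $S_n\le\sum_t\zeta_t\le\sum_t\ell_t+48\sqrt{LS_n}$.
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{eq:qh}, and the second from $\zeta_t\ge Z_t^2$. By \eqref{eq:qh} again, $q_t-b_t\ge(1-2b_t)h_t$ and $q_t-b_t\ge q_t/2$. Hence
\[
\frac1{q_t-b_t}=\frac{1-2b_t}{q_t-b_t}+\frac{2b_t}{q_t-b_t}\le\frac1{h_t}+\frac{4b_t}{q_t},
\qquad\text{so}\qquad\zeta_t\le\ell_t+4b_tZ_t^2 .
\]
This settles the case $L=0$. If $L\ge1$, let $D_t=16+S_t/(16L)$, so that $b_t=D_{t-1}^{-1/2}$. Since $q_t\ge2b_t$, we have $Z_t^2\le D_{t-1}/4$, and thus $D_t\le4D_{t-1}$. It follows that
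\[
b_tZ_t^2=16L\,\frac{D_t-D_{t-1}}{\sqrt{D_{t-1}}}\le48L\big(\sqrt{D_t}-\sqrt{D_{t-1}}\big).
\]
The sum over $t$ is at most $48L\sqrt{S_n/(16L)}=12\sqrt{LS_n}$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Fix a design, which may depend on $F$ but not on the data, and let $U=Q+C_0R/n$. We first prove (i) and (ii) with $U$ in place of $V_n$. We then find a design with $U\le V_n$.

Let $\E_{t-1}$ denote expectation given the first $t-1$ samples. The density $q_t$ is determined by these samples and is at least $a_0/2$, so all the variables below are bounded. For every cell $v$,
\begin{equation}\label{eq:cond}
\E_{t-1}Z_t=\mu-\int c_t\,d\nu,\qquad
\E_{t-1}\Big[\ind{X_t\in v}\frac{(Y_t-\mu_v)^2}{q_t(X_t)}\Big]=w_v\sigma_v^2 .
\end{equation}
In particular $n(\hmu_n-\mu)=\sum_t(Z_t-\E_{t-1}Z_t)$ is a sum of martingale differences.

\subsection{The mean squared error}

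The martingale representation gives $\E\hmu_n=\mu$ and $n^2\E(\hmu_n-\mu)^2\le\E S_n$. By \eqref{eq:cond}, $\E\ell_t^*\le Q$. Proposition~\ref{prop:path}, Lemma~\ref{lem:unif} and Jensen's inequality then give
\[
\E S_n\le nU+48\sqrt{L\,\E S_n}.
\]
Hence $\sqrt{\E S_n}\le\sqrt{nU}+48\sqrt L$, which proves (i).

\subsection{The deviation inequality}

Let $L\ge1$. Separate deviation bounds for the error and for the loss of the design would degrade the second-order term. We therefore put both in a single supermartingale. This is possible because, by \eqref{eq:awake}, the design is charged only at times when the importance weight is small.

\medskip\noindent
\textbf{Step 1. A smoothed design.} Put
\[
N=\big(\sqrt{nU}+40\sqrt L\big)^2,\qquad\lambda_0=\sqrt{2L/N},\qquad\theta=13\lambda_0 .
\]
Then $\theta\sqrt N\le20\sqrt L$. So $\theta\le1/2$ and $(1-\theta)\sqrt N\ge\sqrt{nU}$. The numbers
\[
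p_v'=(1-\theta)p_v+\theta,\qquad\kappa_v'=(1-\theta)\kappa_v
\]
define another design on $T$. We have $p'_v\ge(1-\theta)p_v$ at every node and $p_\X\le p'_\X\le1$. By \eqref{eq:mono}, the penalty of this design satisfies $R'\le R/(1-\theta)^2$. With $\bar Q=Q/(1-\theta)$, we get
\begin{equation}\label{eq:N}
n\bar Q+C_0R'\le\frac{nU}{(1-\theta)^2}\le N .
\end{equation}
For the rest of this subsection, $\ell_t^*$ is the loss of the new design.

\medskip\noindent
\textbf{Step 2. One round.} We claim that, for $0<\lambda\le\lambda_0$,
\begin{equation}\label{eq:one}
\E_{t-1}\Big[(1+\lambda|Z_t|)\big(e^{\lambda^2\ell_t^*/2}-1\big)\Big]\le\frac{\lambda^2\bar Q}2 .
\end{equation}
The integrand vanishes if $\ell_t^*=0$. Otherwise let $v$ be the leaf containing $X_t$, and put $y=\lambda^2\ell_t^*/2$ and $\rho=\lambda/p_v'<1/13$. By \eqref{eq:awake}, $\lambda|Z_t|\le12\rho$ and $y\le6\rho^2\le\rho$. Since $e^y-1\le y/(1-y)$,
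\[
(1+\lambda|Z_t|)(e^y-1)\le\frac{1+12\rho}{1-\rho}\,y\le\frac y{1-13\rho}
=\frac{\lambda^2}2\,\frac{(Y_t-\mu_v)^2}{(p_v'-13\lambda)\,q_t(X_t)} .
\]
Now $p_v'-13\lambda\ge(1-\theta)p_v$, so \eqref{eq:one} follows from \eqref{eq:cond}.

\medskip\noindent
\textbf{Step 3. The uniform component stays large enough.} By \eqref{eq:one} and iterated conditioning,
\[
\E\exp\Big(\frac{\lambda_0^2}2\sum_t\ell_t^*\Big)\le\exp\Big(\frac{n\lambda_0^2\bar Q}2\Big).
\]
Since $\lambda_0^2N/2=L$, the event $\mathcal E=\{\sum_t\ell_t^*\le n\bar Q+N\}$ has probability at least $1-e^{-L}$. On $\mathcal E$, Lemma~\ref{lem:unif}, Proposition~\ref{prop:path} and \eqref{eq:N} give $S_n\le4N$. As $N\ge1600L$, we then have $b_t^{-2}\le16+N/(4L)\le N/(2L)$ for all $t\le n$. Using Lemma~\ref{lem:unif} and Proposition~\ref{prop:path} once more, we obtain on $\mathcal E$
\begin{equation}\label{eq:onE}
b_t\ge\lambda_0\ \text{ for all }t\le n,\qquad\sum_t(\zeta_t-\ell_t^*)\le C_0R'+96\sqrt{LN}.
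\end{equation}

\medskip\noindent
\textbf{Step 4. The supermartingale.} Let $\lambda$ be real with $0<|\lambda|\le\lambda_0$, and consider a time at which $b_t\ge|\lambda|$. Then $|\lambda Z_t|\le b_t/q_t(X_t)\le1/2$. The power series of the logarithm gives $\log(1+x)\ge x-x^2/(2(1-|x|))$ for $|x|<1$; such inequalities are used for martingales in \cite{FGL}. Therefore
\[
\exp\big(\lambda Z_t-\lambda^2\zeta_t/2\big)\le1+\lambda Z_t .
\]
Multiply by $e^{\lambda^2\ell_t^*/2}$ and use \eqref{eq:one}. This gives
\[
\E_{t-1}\exp\Big(\lambda Z_t-\frac{\lambda^2}2(\zeta_t-\ell_t^*)\Big)\le1+\lambda\E_{t-1}Z_t+\frac{\lambda^2\bar Q}2\le\exp\Big(\lambda\E_{t-1}Z_t+\frac{\lambda^2\bar Q}2\Big).
\]
Since $b_t$ is determined by the first $t-1$ samples, the variable
\[
\Lambda(\lambda)=\sum_{t=1}^n\ind{b_t\ge|\lambda|}\Big[\lambda(Z_t-\E_{t-1}Z_t)-\frac{\lambda^2}2\big(\zeta_t-\ell_t^*+\bar Q\big)\Big]
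\]
satisfies $\E e^{\Lambda(\lambda)}\le1$. Hence $\P(\Lambda(\lambda)>u)\le e^{-u}$.

\medskip\noindent
\textbf{Step 5. Conclusion.} Let $0<u\le L$, and put
\[
N'=\big(\sqrt N+48\sqrt L\big)^2=\big(\sqrt{nU}+88\sqrt L\big)^2,\qquad\lambda=\sqrt{2u/N'}\le\lambda_0 .
\]
With probability at least $1-2e^{-u}-e^{-L}$, the event $\mathcal E$ holds and both $\Lambda(\lambda)$ and $\Lambda(-\lambda)$ are at most $u$. By \eqref{eq:onE}, all the indicators in $\Lambda(\pm\lambda)$ then equal one. Using \eqref{eq:onE} and \eqref{eq:N},
\[
\lambda n|\hmu_n-\mu|\le u+\frac{\lambda^2}2\big(N+96\sqrt{LN}\big)\le u+\frac{\lambda^2N'}2=2u .
\]
Thus $n|\hmu_n-\mu|\le\sqrt{2uN'}$, which proves (ii).

\subsection{Choice of the design}\label{ss:design}

Fix a tree $T$ and write $\Sigma=\Sigma_T\le1$. Let $1/(12n)\le\varepsilon\le1/6$. Let $(f_v)_{v\in T}$ be numbers, at least $1/2$, that do not decrease from a node to its children and satisfy $\sum_{v\in\N_T}w_vf_v\le1$. For each leaf set
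\[
\kappa_v=\varepsilon f_v,\qquad p_v=(1-3\varepsilon)\frac{\sigma_v}\Sigma+\varepsilon f_v,
\]
with $0/0=0$. This is a design, and $p_v\ge\varepsilon f_v$ at every node. Moreover,
\begin{equation}\label{eq:Q}
Q\le\frac{\Sigma^2}{1-3\varepsilon}\le(1+6\varepsilon)\Sigma^2 .
\end{equation}

\medskip\noindent
\textbf{First entry of \eqref{eq:V}.} If $\tilde K_T=K_T$, take $f_v=1$. Otherwise take $f_v=\frac12(1+w_v^{-1/3}/W_T)$. Both choices meet the conditions above. Both satisfy $\sum_{v\in T}f_v^{-2}\le4\tilde K_T$: the first because $T$ has $2K_T-1$ nodes, the second because $f_v^{-2}\le4W_T^2w_v^{2/3}$. Put
\[
P=\Big(\frac{\Gamma_T}n\Big)^{1/3},\qquad\varepsilon=\frac P{6(P+\Sigma^{2/3})}.
\]
Since $\Gamma_T\ge1$, we have $n^{-1/3}/12\le\varepsilon\le1/6$. By \eqref{eq:mono}, the term of a leaf in $R$ is at most $\kappa_v^{-2}$. Hence
\[
R\le\frac4{\varepsilon^2}\Big(\log\frac{2e}\varepsilon+\tilde K_T\log(eM)\Big)\le\frac{C\,\Gamma_T}{\varepsilon^2}.
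\]
With \eqref{eq:Q}, this gives
\[
U\le\Sigma^2+\Sigma^{4/3}P+CP\big(P+\Sigma^{2/3}\big)^2 .
\]
After enlarging $C$, the right side is at most $(\Sigma^{2/3}+CP)^3$.

\medskip\noindent
\textbf{Second entry of \eqref{eq:V}.} Suppose that $\sigma_T>0$. Take $f_v=1$ and $\varepsilon=1/(12n)$. Every node has $p_v\ge p_*$, where $p_*=\sigma_T/(2\Sigma)+\varepsilon\in[\varepsilon,1]$. By \eqref{eq:mono},
\[
R\le\frac{(K_T+1)\log(12en)+K_T\log(eM)}{p_*^2}\le C\,\frac{\Sigma^2K_T\log(Mn)}{\sigma_T^2}.
\]
Also $Q\le\Sigma^2(1+1/(2n))$. Since $\sigma_T\le1$, the value $U$ is at most the second entry of \eqref{eq:V}.

There are finitely many trees, so some design has $U\le V_n$. Finally, \eqref{eq:bern} is (ii) with $u=L$, because $88\sqrt2\le125$.\qed

\begin{remark}\label{rem:nolog}
Consider the variant that keeps only the levels $a\ge n^{-1/3}/48$ and uses $\pi_{\X,a}=1/3$. Restrict designs to $p_v\ge n^{-1/3}/24$, a condition met by the first design above and by its smoothed version. The only change in the proofs is in the overhead of the root in Proposition~\ref{prop:path}. Its raises now cost at most $Cn^{2/3}$, and the factor $a_\X^3$ disappears. So the first term of $R$ becomes $n^{2/3}$. Taking $P=(\tilde K_T\log(eM)/n)^{1/3}$ shows that (i) and (ii) hold for this variant with
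\[
V_n=\min_T\Big(\Sigma_T^{2/3}+C\big(\tilde K_T\log(eM)/n\big)^{1/3}\Big)^3+Cn^{-1/3}.
\]
This bound has no $\log n$, but it loses the second entry of \eqref{eq:V}.
\end{remark}

\section{Proof of Corollary~\ref{cor:subg}}\label{app:cor}

\textbf{Clipping.} Assumption~\ref{ass:subg} with $\lambda=1/(2+2\bar b)$ gives $\E e^{\lambda\upsilon^2}\le e$. For $z=\sqrt{8(1+\bar b)\log n}$, it follows that $\P(|\upsilon|>z)\le en^{-4}$. Clipping changes a sample by at most $f_{\max}|\upsilon|\ind{|\upsilon|>z}$. By the Cauchy--Schwarz inequality, it changes $\mu$ by at most $\sqrt e\,f_{\max}n^{-2}\le B/n^2$. Clipping is $1$-Lipschitz, so it increases none of the $\sigma_v$.

\medskip\noindent
\textbf{Pruning.} Work with the clipped function rescaled to $[0,1]$. Let $T$ be any finite tree of the infinite hierarchy, and let $T'$ be $T$ cut at depth $H=\lceil\frac32\log_2n\rceil$. Then $W_{T'}\le W_T$. The nodes of $T$ at depth $H$ have total measure at most $2^{-H/3}W_T\le n^{-1/2}W_T$. Hence $\Sigma_{T'}\le\Sigma_T+n^{-1/2}W_T$. Since $W_T\ge1$,
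\[
\Sigma_{T'}^{2/3}\le\Sigma_T^{2/3}+n^{-1/3}W_T .
\]
Apply Theorem~\ref{th:main} with $M=1$ and the tree $T'$, bound $W_T$ by \eqref{eq:dyadic}, and multiply the error by $B$.\qed

\section{Proofs of the lower bounds}\label{app:lower}

Both proofs bound a Bayes risk. The use of strata with rare Bernoulli events next to a noisy part of the domain goes back to the lower bound for the pseudo-risk in \cite{CM12}.

\subsection{The left half of the domain}

Let $\theta$ be uniform on $[0,1]$. On $[0,1/2)$, let each sample be $\tau$ times a Bernoulli$(\theta)$ variable. Any parameters of $F$ on $[1/2,1)$ will be independent of $\theta$. Let $\D$ denote all the data, including the internal randomness of the algorithm. Let $n_+$ be the number of samples taken in $[1/2,1)$.

Whatever the sampling rule, the likelihood factorises. After $i$ successes and $j$ failures in the left half, the posterior of $\theta$ is Beta$(i+1,j+1)$, and $i+j=n-n_+$. The moments of this law give
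\[
\V(\theta\mid\D)=\frac{\E[\theta(1-\theta)\mid\D]}{n-n_++2}.
\]
By convexity, $1/(n-n_++2)\ge1/n+(n_+-2)/n^2$. Since $\E[\theta(1-\theta)]=1/6$,
\begin{equation}\label{eq:left}
\E\,\V\Big(\frac{\tau\theta}2\Bigm|\D\Big)\ge\frac{\tau^2}{24n}+\frac{\tau^2\,\E[\theta(1-\theta)n_+]}{4n^2}-\frac{\tau^2}{12n^2}.
\end{equation}

\subsection{Proof of Theorem~\ref{th:lowM}}

\textbf{Step 1. The prior.} Index the atoms by $i$, and let $\omega_i$ be their lengths. Then $P=n^{-1/3}\sum_i\omega_i^{2/3}$. Put $\alpha=1/128$ and $p_i=2(\tau/(n\omega_i))^{2/3}$. We have $p_i<1$ because $n\omega_i\ge3$. Let the $\xi_i$ be independent Bernoulli$(\alpha)$ variables, independent of $\theta$. Samples in atom $i$ are Bernoulli$(\xi_ip_i)$. Thus $\mu=\tau\theta/2+\sum_i\omega_ip_i\xi_i$, and
\begin{equation}\label{eq:ids}
\omega_i^2p_i^3=\frac{8\tau^2}{n^2},\qquad\sum_i\omega_i^2p_i^2=\frac{4\tau^{4/3}P}n,\qquad\sum_i\omega_i\sqrt{p_i}=\sqrt2\,\tau^{1/3}P\le\frac\tau2 .
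\end{equation}

\medskip\noindent
\textbf{Step 2. The oracle.} Let $T$ be the tree that splits each of the $K$ intervals according to the values of the $\xi_i$, and leaves it whole if they all agree. The atoms of one interval have the same $p_i$. Therefore
\[
\Sigma_T=\frac\tau2\sqrt{\theta(1-\theta)}+G,\qquad G=\sum_i\omega_i\xi_i\sqrt{p_i(1-p_i)}\le\frac\tau2 .
\]
So $\Sigma_T\le\tau$ and $\Sigma_T^2\le\tau^2\theta(1-\theta)/4+\tau G$. By \eqref{eq:ids},
\begin{equation}\label{eq:oracle}
\E\Sigma_T^2\le\frac{\tau^2}{24}+\sqrt2\,\alpha\tau^{4/3}P .
\end{equation}

\medskip\noindent
\textbf{Step 3. The right half.} At all times, $\theta$ and the $\xi_i$ are independent under the posterior. So the Bayes risk is at least the left side of \eqref{eq:left} plus $\E J$, where $J=\sum_i\omega_i^2p_i^2\,\V(\xi_i\mid\D)$.

Let $\pi$ be the current posterior probability that $\xi_i=1$. It changes only when atom $i$ is sampled, and it stays equal to $1$ once a one has been seen there. Before that, $\pi\le\alpha$. A new sample $Y$ in atom $i$ then decreases the posterior variance of $\xi_i$ on average by
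\[
\frac{\mathrm{Cov}(\xi_i,Y)^2}{\V(Y)}=\frac{\pi(1-\pi)^2p_i}{1-\pi p_i}\le\alpha p_i,
\]
where the moments are conditional on the past. By posterior independence, the same holds if we also condition on $\theta$. Summing over time and over atoms, and using \eqref{eq:ids}, we get
\[
\E[J\mid\theta]\ge4\alpha(1-\alpha)\frac{\tau^{4/3}P}n-\frac{8\alpha\tau^2}{n^2}\,\E[n_+\mid\theta].
\]
Since $J\ge0$ and $4\theta(1-\theta)\le1$,
\[
\E J\ge\E[4\theta(1-\theta)J]\ge\frac83\alpha(1-\alpha)\frac{\tau^{4/3}P}n-\frac{32\alpha\tau^2}{n^2}\,\E[\theta(1-\theta)n_+].
\]

\medskip\noindent
\textbf{Step 4. Conclusion.} Add this inequality to \eqref{eq:left}. The terms in $n_+$ cancel because $32\alpha=1/4$. Subtracting \eqref{eq:oracle} divided by $n$, we obtain
\[
\E\Big[(\hmu_n-\mu)^2-\frac{\Sigma_T^2}n\Big]\ge\Big(\frac83(1-\alpha)-\sqrt2\Big)\frac{\alpha\tau^{4/3}P}n-\frac{\tau^2}{12n^2}.
\]
The factor in parentheses exceeds one. Hence the bound of the theorem holds for some value of $(\theta,\xi)$.\qed

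\subsection{Proof of Theorem~\ref{th:lowdelta}}

Take $\tau=1$, and let $F=0$ on $[1/2,1)$. Fix $\theta$ and let $\P_\theta$ be the law of the data. Let $\P_\theta'$ be this law when the samples in $[1/2,1)$ are Bernoulli$(5r)$ instead. The two integrals differ by $5r/2>2r$. So the event $\mathcal A=\{|\hmu_n-\theta/2|\le r\}$ satisfies $\P_\theta(\mathcal A^c)\le\delta$ and $\P_\theta'(\mathcal A)\le\delta$.

The Bretagnolle--Huber inequality \cite[Theorem 14.2]{LS} states that
\[
\P_\theta(\mathcal A^c)+\P_\theta'(\mathcal A)\ge\tfrac12\exp\big(-\mathrm{KL}(\P_\theta\,\|\,\P_\theta')\big).
\]
By the chain rule for the relative entropy, and because $5r\le1/2$,
\[
\mathrm{KL}(\P_\theta\,\|\,\P_\theta')=\E[n_+\mid\theta]\,\log\frac1{1-5r}\le10r\,\E[n_+\mid\theta].
\]
Thus $\E[n_+\mid\theta]\ge\log(1/(4\delta))/(10r)$ for every $\theta$. Insert this bound into \eqref{eq:left}. Here $\mu=\theta/2$ and $\E\Sigma_T^2=1/24$, so
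\[
\E\Big[(\hmu_n-\mu)^2-\frac{\Sigma_T^2}n\Big]\ge\frac{\log(1/(4\delta))}{240\,r\,n^2}-\frac1{12n^2}.
\]
The bound therefore holds for some value of $\theta$.\qed

\end{document}
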